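# Wave Atoms and the Sharp Sparsity of Oscillatory Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many coefficients of a tight frame must be kept in order to represent every oscillatory pattern $\sin(Ng(x))h(x)$ on $[0,1]^d$ to accuracy $\epsilon$ in $L^2$. For $g$ in the unit ball of $C^s$ with $s\ge3$, $h$ in the unit ball of $H^r$ with $r>0$, all $N\ge1$ and all small $\epsilon$, the answer is
$$(N\log(1/\epsilon))^{d/2}+(N/\epsilon)^{d/s}+\epsilon^{-d/r}.$$
One fixed tight frame of wave atoms attains this count. No tight frame does better, even if it is designed for the given $N$ and $\epsilon$. For smooth planar patterns and any $\kappa>0$, this lowers the bound $O(N\epsilon^{-\kappa})$ of Demanet and Ying to $O(N\log(1/\epsilon)+\epsilon^{-\kappa})$. The phase $g$ may have critical points, and then the condition $s\ge3$ is necessary for wave atoms. If $\nabla g$ stays away from zero, the upper bound holds for $s\ge2$.

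**Keywords.** Wave atoms, texture, nonlinear approximation, tight frames, uncertainty principle.

## 1 Introduction

Fingerprints and seismograms look locally like plane waves whose direction and wavelength drift across the image. Demanet and Ying [8] modeled such textures by
$$f(x)=\sin(Ng(x))\,h(x),\tag{1}$$
and introduced *wave atoms* to represent them. These are wave packets whose diameter is the square root of their wavelength. The main theorem of [8] states that if $g$ and $h$ are $C^\infty$ and $h$ is supported in the unit square, then for every $\kappa>0$ the largest
$$C_\kappa\,N\,\epsilon^{-\kappa}\tag{2}$$
wave atom coefficients represent $f$ to accuracy $\epsilon$ in $L^2$.

This leaves three questions. What is the true price of accuracy? How much smoothness is needed? Could another transform do better? We answer them within the class of tight frames, in every dimension.

### 1.1 Classes of Oscillatory Patterns

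Write $s=s_0+\alpha$ with $s_0$ an integer and $0<\alpha\le1$. The space $C^s$ consists of the functions on $\mathbb R^d$ whose derivatives up to order $s_0$ are bounded, those of order $s_0$ being Hölder of exponent $\alpha$. Thus $s=3$ asks for a Lipschitz Hessian. The Sobolev norm is $\|h\|_{H^r}=\|(1-\Delta)^{r/2}h\|$, where $\|\cdot\|$ always denotes an $L^2$ norm or the corresponding operator norm.

Let $\mathcal O_N^{s,r}$ be the set of functions (1) with $g,h$ real and
$$\|g\|_{C^s}\le1,\qquad \|h\|_{H^r}\le1,\qquad \operatorname{supp}h\subset[0,1]^d.$$

A *tight frame* is a countable family with $\sum_\mu|\langle f,\varphi_\mu\rangle|^2=\|f\|^2$ for all $f\in L^2(\mathbb R^d)$. For a set $S$ of indices put
$$f_S=\sum_{\mu\in S}\langle f,\varphi_\mu\rangle\varphi_\mu .$$
The coefficients in $S$ *represent $f$ to accuracy $\epsilon$* if $\|f-f_S\|\le\epsilon$.

### 1.2 Trade-off: Frequency vs. Accuracy

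Define
$$\mathcal M(N,\epsilon)=\big(N\log(1/\epsilon)\big)^{d/2}+(N/\epsilon)^{d/s}+\epsilon^{-d/r}.\tag{3}$$

**Theorem 1.1.** *Let $s\ge3$, $r>0$, $N\ge1$, $0<\epsilon\le1/e$ and $f\in\mathcal O_N^{s,r}$.*

*(a) There is a tight frame of real-valued wave atoms, depending only on $d$, in which the $M$ largest coefficients represent $f$ to accuracy $\epsilon$ whenever $M\ge C\,\mathcal M(N,\epsilon)$. The constant $C$ depends only on $d,s,r$.*

*(b) In every tight frame of wave atoms, and for every $\kappa>0$, the same holds with $\log(1/\epsilon)$ replaced by $\epsilon^{-\kappa}$ in (3). Here $C$ also depends on $\kappa$ and on the frame.*

*Both statements extend to $2\le s<3$ if $|\nabla g|\ge c_0>0$ on the support of $h$, with $C$ depending on $c_0$ as well.*

None of the three terms can be reduced.

**Theorem 1.2.** *Let $s\ge2$ and $r>0$. There are $c,\epsilon_0>0$, depending only on $d,s,r$, with the following property. For every tight frame, every $N\ge1$ and every $0<\epsilon\le\epsilon_0$, there is $f\in\mathcal O_N^{s,r}$ such that $\|f-f_S\|\le\epsilon$ implies $\#S\ge c\,\mathcal M(N,\epsilon)$.*

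For an orthonormal basis this is a lower bound on best $M$-term approximation. For a redundant frame it covers every rule for selecting coefficients, but not procedures that recompute their values.

The threshold $s=3$ in Theorem 1.1 is also exact.

**Proposition 1.3.** *Let $2\le s<3$ and $r>0$, and fix a tight frame of wave atoms. There are $c,\epsilon_0>0$ such that, for all large $N$, some $f\in\mathcal O_N^{s,r}$ needs at least $cN^{2d/(s+1)}$ coefficients to be represented to accuracy $\epsilon_0$.*

Note that $2d/(s+1)>d/2$ precisely when $s<3$.

### 1.3 Consequences

Take $d=2$ and $g,h\in C^\infty$, as in [8]. After cutting off $g$ away from the square and normalizing, we may apply Theorem 1.1(a) with $s=r\ge\max(4,4/\kappa)$. Since $(N/\epsilon)^{2/s}\le N^{4/s}+\epsilon^{-4/s}$, the count (2) becomes
$$C_\kappa\big(N\log(1/\epsilon)+\epsilon^{-\kappa}\big).\tag{4}$$
The power of $1/\epsilon$ no longer multiplies $N$. For example, any accuracy $N^{-P}$ is reached with $O(N\log N)$ coefficients, where (2) gives $O(N^{1+\kappa})$. Smoothness cannot remove the logarithm: for $N^{-s}\le\epsilon\le\epsilon_0$, Section 4.2 forces it using only quadratic phases and amplitudes in a bounded subset of $C^\infty$.

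Part (b) applies to the frames constructed in [8], and gives $O(N)$ coefficients at fixed accuracy with only three derivatives on $g$. It also covers the centers of whorls and saddles. The argument in [8] takes $g$ to be a component of a diffeomorphism, which excludes such critical points.

### 1.4 Organization

Section 2 derives the upper bounds from localization estimates on the atoms. Section 3 builds the frame needed for Theorem 1.1(a). Section 4 proves the lower bounds and reviews related work.

## 2 Sparse Representation of Oscillatory Patterns

### 2.1 Definition of Gaussian Wave Atoms

We use $\hat f(\omega)=\int e^{-ix\cdot\omega}f(x)\,dx$, and write $\chi(D)$ for the Fourier multiplier with symbol $\chi$. Constants $c,C>0$ may change from line to line and never depend on $N$, $\epsilon$ or the scale $j$. A *box of size $p\times q$* in phase-space is the product of a cube of side $p$ in $x$ and a cube of side $q$ in $\omega$.

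**Definition 2.1.** A tight frame $\{\varphi_\mu\}$ consists of *wave atoms* if each index $\mu$ carries a scale $j\ge0$, a position $x_\mu$ and a wave vector $\omega_\mu$ such that, for some $A\ge1$:

1. $|\omega_\mu|\le A4^j$, and $|\omega_\mu|\ge A^{-1}4^j$ if $j\ge1$.
2. Each box of size $2^{-j}\times2^j$ contains $(x_\mu,\omega_\mu)$ for at most $A$ indices of scale $j$.
3. For every $P>0$, with $W_j(t)=C_P(1+t)^{-P}$,
$$|\varphi_\mu(x)|\le2^{jd/2}\,W_j(2^j|x-x_\mu|),\qquad |\hat\varphi_\mu(\omega)|\le2^{-jd/2}\sum_\pm W_j(2^{-j}|\omega\mp\omega_\mu|).\tag{5}$$

The wave atoms are *Gaussian* if, for every $P>0$, (5) holds with
$$W_j(t)=Ce^{-ct^2}+C_P\,2^{-jP}(1+t)^{-P}.\tag{6}$$

Conditions 1–3 are those of [8], with the lattice of centers replaced by a density bound. Gaussian wave atoms exist by Proposition 3.3.

### 2.2 Sparsity: Heuristics

This subsection is a guide to the proof and is not used in it.

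The pattern lives in phase-space near the graphs of $\pm N\nabla g$. Seen through a Gaussian window of width $N^{-1/2}$, it falls to size $\epsilon$ at distance $\sqrt{N\log(1/\epsilon)}$ from these graphs. Roughness adds more blur: the frequencies of $g$ matter up to $(N/\epsilon)^{1/s}$, and those of $h$ up to $\epsilon^{-1/r}$. If $K$ is the sum of these three widths, the relevant region has volume $K^d$, which is (3).

Critical points complicate the count. Where $|\nabla g|\sim\delta^2$, the local frequency is only $N\delta^2$, so the atoms are wider than the ideal window by a factor $1/\delta$. We will see that a cube of side $\delta$ nevertheless costs only $K^d\delta^d$ such atoms, and that the cubes which occur, over all dyadic $\delta$, have bounded total volume.

### 2.3 Sparsity: Proof

We prove (a), for any Gaussian wave atoms, together with (b). Put $L=\log(1/\epsilon)$. In case (a) let $\rho=\sqrt L$. In case (b) we may assume $\kappa\le1/r$, and we let $\rho=\sqrt L+\epsilon^{-\kappa/2}$. Set
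$$K=\rho\sqrt N+(N/\epsilon)^{1/s}+\epsilon^{-1/r},\qquad b=K/\rho .$$
Then
$$1\le L\le\rho^2\le CK,\qquad N\le b^2\le K^2,\qquad NK^{-s}\le\epsilon,\qquad K^{-r}\le\epsilon.\tag{7}$$
We must show that $CK^d$ coefficients suffice.

For $a>0$ let $w_a(x)=(a^2/\pi)^{d/4}e^{-a^2|x|^2/2}$ and
$$V_au(x,\omega)=(2\pi)^{-d/2}\int u(t)\,w_a(t-x)\,e^{-i\omega\cdot t}\,dt .$$
This is an isometry from $L^2(\mathbb R^d)$ into $L^2(\mathbb R^{2d})$, with marginals
$$\int|V_au|^2d\omega=w_a^2*|u|^2,\qquad \int|V_au|^2dx=(2\pi)^{-d}\,w_{1/a}^2*|\hat u|^2.\tag{8}$$

The proof rests on three lemmas. The first locates the pattern in phase-space, the second transfers this information to wave atoms, and the third is used to count them.

**Lemma 2.2.** *Let $s\ge2$ and $u=e^{iNg}h$, with $g,h$ as in the definition of $\mathcal O_N^{s,r}$. For a sufficiently large constant $C_1$, the set*
$$\Omega=\{(x,\omega):\ \operatorname{dist}(x,\operatorname{supp}h)\le C_1\rho/b,\ \ |\omega-N\nabla g(x)|\le C_1K\}$$
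*satisfies $\|1_{\Omega^c}V_bu\|\le C\epsilon$.*

*Proof.* By (8), the region where the first condition fails carries energy at most $Ce^{-C_1^2\rho^2/2}\le C\epsilon^2$.

For the second condition we smooth the data. Let $\theta\in C_c^\infty$ be real, even, supported in the unit ball and equal to 1 near the origin. Put $G=\theta(D/K)g$ and $H=1_{\{|D|\le K\}}h$. The standard mollification estimates give
$$\|g-G\|_\infty\le CK^{-s},\qquad \|\nabla g-\nabla G\|_\infty\le CK^{1-s},\qquad \|\nabla^kG\|_\infty\le C\quad(k\le s),$$
and $\|\nabla^{s_0+1}G\|_\infty\le CK^{s_0+1-s}$. By Bernstein's inequality, $\|\partial_l^kG\|_\infty\le CK^{k-s}$ for all $k>s_0$ and each coordinate $l$, with $C$ independent of $k$. By (7), the function $\tilde u=e^{iNG}H$ satisfies $\|u-\tilde u\|\le C\epsilon$, and $N\|\nabla g-\nabla G\|_\infty\le CK$.

Both $G$ and $H$ are entire and bounded on horizontal strips. Let $y$ be one of the $2d$ vectors $\pm(L/K)e_l$. Then
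$$K|y|=L,\qquad |y|\le C,\qquad N|y|^2\le b^2|y|^2\le L .$$
For real $t$, the Taylor series of $G$ gives
$$N\,|G(t+iy)-G(t)-iy\cdot\nabla G(t)|\le CN|y|^2+CNK^{-s}e^{K|y|}\le CL.\tag{9}$$

Fix $x$ and consider the entire function
$$v_x(t)=w_b(t-x)\,\tilde u(t)\,e^{-iN\nabla G(x)\cdot t}.$$
Shifting $t$ to $t+iy$ multiplies the modulus of the Gaussian by $e^{b^2|y|^2/2}\le e^{L/2}$. Moreover $N|y|\,|\nabla G(t)-\nabla G(x)|\le C\sqrt L\,b|t-x|$. Together with (9), this yields
$$|v_x(t+iy)|\le e^{CL}\,w_b(t-x)\,e^{C\sqrt L\,b|t-x|}\,|H(t+iy)| .$$
We also have $\|H(\cdot+iy)\|\le e^{K|y|}=e^L$. The Fourier transform of $v_x(\cdot+iy)$ is $e^{-y\cdot\xi}\hat v_x(\xi)$. Applying Plancherel's theorem and integrating in $x$, we find
$$\iint|V_b\tilde u(x,\omega)|^2e^{-2y\cdot(\omega-N\nabla G(x))}\,dx\,d\omega\le e^{CL}\int w_1(x)^2e^{C\sqrt L|x|}dx\le e^{C'L},$$
with $C'$ independent of $C_1$.

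If $|\omega-N\nabla g(x)|>C_1K$ and $C_1$ is large, then $|\omega-N\nabla G(x)|\ge C_1K/2$. For one of the choices of $y$, the exponential weight is then at least $e^{C_1L/\sqrt d}$. So for $C_1\ge\sqrt d\,(C'+2)$ this region carries at most $2d\,\epsilon^2$ of the energy of $V_b\tilde u$. Since $\|V_b(u-\tilde u)\|\le C\epsilon$, the lemma follows. □

The window $w_b$ is generally not matched to the atoms of scale $j$. To compare the two, write $a=2^j$, $z_\mu^\pm=(x_\mu,\pm\omega_\mu)$ and
$$\|(x,\omega)\|_j=\max\Big(\min(a,b)\,|x|,\ \frac{|\omega|}{\max(a,b)}\Big).$$

**Lemma 2.3.** *Let $U\in L^2(\mathbb R^{2d})$ vanish outside a measurable set $E$. Let $S$ be a set of indices of scale $j$ for which both points $z_\mu^\pm$ are at $\|\cdot\|_j$-distance at least $R>0$ from $E$. Then*
$$\Big(\sum_{\mu\in S}|\langle V_b^*U,\varphi_\mu\rangle|^2\Big)^{1/2}\le\mathcal E_j(R)\,\|U\|,$$
*where, for any $P>0$, $\mathcal E_j(R)=C_PR^{-P}$ for general wave atoms and $\mathcal E_j(R)=Ce^{-cR^2}+C_P2^{-jP}$ for Gaussian ones. The constants do not depend on $b$.*

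*Proof.* The left side is at most $\|U\|$, so assume $R\ge1$. Let $E'$ be the set of points at distance at least $R/2$ from $E$. We first show that
$$\|1_{E'}V_aV_b^*1_E\|\le Ce^{-cR^2}.\tag{10}$$
Tile phase-space by a grid of boxes $I_k$, $k\in\mathbb Z^{2d}$, of size $\min(a,b)^{-1}\times\max(a,b)$. If $n=|k-l|_\infty\ge2$, a coordinate hyperplane separates $I_k$ from $I_l$ and lies $(n-1)/2$ side lengths from each. Let $\Pi$ be the sharp cutoff, in position or in frequency as the case may be, to the side containing $I_k$. By (8),
$$\|1_{I_k}V_a(1-\Pi)\|+\|1_{I_l}V_b\Pi\|\le Ce^{-cn^2}.$$
Inserting $1=(1-\Pi)+\Pi$ gives $\|1_{I_k}V_aV_b^*1_{I_l}\|\le Ce^{-cn^2}$, a bound which is trivial for $n\le1$. Only pairs with $\sqrt d\,(n+1)\ge R/2$ contribute to (10). Schur's test on the matrix of block norms therefore proves (10).

Next let $|(x,\omega)|_a=\max(a|x|,|\omega|/a)$, which dominates $\|(x,\omega)\|_j$. The quantity $|V_a\varphi_\mu(x,\omega)|$ is bounded both by $C(w_a*|\varphi_\mu|)(x)$ and by $C(w_{1/a}*|\hat\varphi_\mu|)(\omega)$. Convolution with a Gaussian preserves the form of $W_j$. Taking the smaller of the two bounds, we obtain, with new constants in $W_j$,
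$$|V_a\varphi_\mu(z)|\le\sum_\pm W_j(|z-z_\mu^\pm|_a).\tag{11}$$

Put $U'=V_aV_b^*U$. Then $\|U'\|\le\|U\|$ and $\langle V_b^*U,\varphi_\mu\rangle=\langle U',V_a\varphi_\mu\rangle$. By tightness and (10), the part of $U'$ on $E'$ contributes at most $Ce^{-cR^2}\|U\|$ in $\ell^2$. For $z\notin E'$ and $\mu\in S$ we have $|z-z_\mu^\pm|_a\ge R/2$. By (11) and condition 2, the integrals in $z\notin E'$ and the sums in $\mu\in S$ of $|V_a\varphi_\mu(z)|$ are then all at most
$$C\sum_{n\ge0}(R+n)^{2d}\,W_j(R/2+n).$$
For $P$ large in $W_j$, this is bounded by a function of the form $\mathcal E_j(R)$. A second use of Schur's test finishes the proof. □

Since $\rho/b=\rho^2/K\le C$, the positions occurring in $\Omega$ lie in a fixed ball $X$. Put $\delta_j=2^j/\sqrt N$ and
$$X_j=\{x\in X:\ (4A)^{-1}\delta_j^2\le|\nabla g(x)|\le4A\,\delta_j^2\}.$$
This set is empty unless $\delta_j\le C$. Let $\mathcal Q_j$ be the collection of cubes of the grid of step $\delta_j$ that meet $X_j$.

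**Lemma 2.4.** *Let $s\ge3$ and $\|g\|_{C^s}\le1$.*

*(i) For $Q\in\mathcal Q_j$ and $0<\tau\le1$, the graph of $N\nabla g$ over $Q\cap X_j$ can be covered by $C\tau^{-d}$ boxes of size $\tau\delta_j\times\tau4^j$.*

*(ii) $\sum_j\delta_j^d\,\#\mathcal Q_j\le C$.*

*Proof.* For each $Q\in\mathcal Q_j$ choose $x_Q\in Q\cap X_j$.

(i) Let $F(y)=\delta_j^{-2}\nabla g(x_Q+\delta_jy)$ on $[-1,1]^d$. Its derivative is $C$-Lipschitz. Hence $F=F_0+F_1$, where $F_0$ is affine and $F_1$ is bounded by $C$ and $C$-Lipschitz. The slope of $F_0$ may be very large. However, $|F_0|\le C$ on $Y=\{|F|\le4A\}$, so the graph of $F_0$ over $Y$ is a subset of diameter at most $C$ of a $d$-dimensional plane. It is thus a union of $C\tau^{-d}$ sets of diameter at most $c\tau$, for any fixed $c$. The $C$-Lipschitz map $(y,\eta)\mapsto(y,\eta+F_1(y))$ carries it onto the graph of $F$ over $Y$. Undoing the scaling proves (i).

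(ii) Let $p$ be the derivative of $g$ in the direction of $\nabla g(x_Q)$. Then
$$p(x_Q+y)\ge(4A)^{-1}\delta_j^2+y\cdot\nabla p(x_Q)-C|y|^2 .$$
For a small constant $\eta>0$, it follows that $|\nabla g(x_Q+y)|\ge(8A)^{-1}\delta_j^2$ whenever $|y|\le4\eta\delta_j$ and $y\cdot\nabla p(x_Q)\ge0$. So this lower bound holds on a ball $2B_Q$ of radius $2\eta\delta_j$ having $x_Q$ on its boundary. Let $B_Q$ be the concentric ball of half the radius.

Suppose $B_Q$ meets $B_{Q'}$, where $Q'\in\mathcal Q_{j'}$ and $j'\le j-2$. Then $x_{Q'}$ is within $\eta\delta_j+3\eta\delta_{j'}\le2\eta\delta_j$ of the center of $B_Q$. Therefore
$$(8A)^{-1}\delta_j^2\le|\nabla g(x_{Q'})|\le4A\,\delta_{j'}^2,$$
which forces $j-j'\le C$. The balls of a single scale have bounded overlap, so the whole family does too. All the balls lie in a fixed bounded set, and summing their volumes gives (ii). □

*Proof of Theorem 1.1.* Let $u=e^{iNg}h$. We will select at most $CK^d$ indices outside of which the coefficients of $u$ have $\ell^2$ norm at most $C\epsilon$. Fix a large constant $C_0\ge4AC_1$, and keep the notation $a=2^j$.

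*Coarse scales: $a^2\le C_0K$.* Select the atoms with $a|x_\mu|\le2\sqrt{dC_0K}$. By conditions 1 and 2 there are at most $CK^{d/2}a^d$ of them at scale $j$, hence $CK^d$ in total. Every other atom has $|x_\mu|\ge2\sqrt d$, so (5) gives $|\langle u,\varphi_\mu\rangle|\le C_Pa^{d/2}(a|x_\mu|)^{-P}$. The squares of these bounds sum to at most $C_PK^{3d/2-P}$. For large $P$ this is at most $C\epsilon^2$, by (7).

*Fine scales: $a^2>C_0K$.* Let $U=1_\Omega V_bu$. Then $\|U\|\le1$, and $\|u-V_b^*U\|\le C\epsilon$ by Lemma 2.2. By tightness we may replace $u$ by $V_b^*U$. Define
$$\Omega_j=\{(x,\omega)\in\Omega:\ (2A)^{-1}a^2\le|\omega|\le2Aa^2\}.$$
Select the atoms of scale $j$ for which $z_\mu^+$ or $z_\mu^-$ is at $\|\cdot\|_j$-distance less than $C_2\rho$ from $\Omega_j$, where $C_2$ is a large constant.

To bound the error, note that by condition 1 all the points $z_\mu^\pm$ of scale $j$ are at distance at least
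$$R_j=\frac{a^2}{2A\max(a,b)}\ge c\rho\,\frac a{\sqrt K}$$
from $\Omega\setminus\Omega_j$. The inequality uses $\rho^2\le CK\le Ca^2$, and $c$ does not depend on $C_0$. Apply Lemma 2.3 to $1_{\Omega_j}U$ and to $1_{\Omega\setminus\Omega_j}U$. The discarded coefficients have total energy at most
$$2\sum_{4^j>C_0K}\Big(\mathcal E_j(C_2\rho)^2\,\|1_{\Omega_j}U\|^2+\mathcal E_j(R_j)^2\Big).$$
The sets $\Omega_j$ have bounded overlap, and the lower bounds for $R_j$ grow geometrically. In case (a) the sum is therefore at most $C(e^{-cC_2^2L}+e^{-cC_0L})+C_PK^{-P}$. In case (b) it is at most $C_P\rho^{-2P}$. Both are at most $C\epsilon^2$ once $C_0$, $C_2$ and $P$ are large.

We now count the selected atoms. If $(x,\omega)\in\Omega_j$, then $|\omega-N\nabla g(x)|\le a^2/(4A)$, so $x\in X_j$. In particular $a\le C\sqrt N\le Cb$. Every selected atom thus has a center $z_\mu^\pm$ within
$$C\rho/a\le CK/(a\sqrt N)\ \text{ in position},\qquad C\rho b+C_1K\le CK\ \text{ in frequency}$$
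of a point on the graph of $N\nabla g$ over $X_j$.

Use Lemma 2.4(i) with $\tau=K/a^2$. The boxes have size $K/(a\sqrt N)\times K$. By condition 2, a fixed dilate of such a box contains at most $C(K/\sqrt N)^d(K/a)^d$ centers. Each cube of $\mathcal Q_j$ therefore accounts for at most
$$C\Big(\frac{a^2}K\cdot\frac K{\sqrt N}\cdot\frac Ka\Big)^d=CK^d\delta_j^d$$
atoms. By Lemma 2.4(ii), the total over all fine scales is at most $CK^d$.

The hypothesis $s\ge3$ was used only through Lemma 2.4. Suppose instead that $s\ge2$ and $|\nabla g|\ge c_0$ on $\operatorname{supp}h$. For $(x,\omega)\in\Omega_j$,
$$4Aa^2\ge N|\nabla g(x)|\ge c_0N-CN\rho/b\ge c_0N-CK\ge c_0N-Ca^2 .$$
So only the boundedly many scales with $c\le\delta_j\le C$ contribute. For these scales, both conclusions of Lemma 2.4 hold simply because $\nabla g$ is Lipschitz.

*Conclusion.* Treat $e^{-iNg}h$ in the same way. We obtain at most $CK^d$ indices outside of which the coefficients of $f$ have $\ell^2$ norm at most $C\epsilon$. Keeping the $M\ge CK^d$ largest coefficients instead cannot increase this norm, and synthesis in a tight frame is a contraction. Finally, replacing $\epsilon$ by $\epsilon/C$ changes $K$ by a bounded factor. □

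## 3 Construction of Gaussian Wave Atoms

### 3.1 The Window in One Dimension

The atoms of [8] are compactly supported in frequency. To reach (6) we start instead from a tight Gabor frame whose window has Gaussian decay in both variables. This auxiliary construction follows Daubechies' recipe for wavelet filters [5]: solve a Bézout identity, then take a spectral factor.

**Lemma 3.1.** *Let $0<\zeta\le1/e$ and $\Theta_\zeta(z)=\sum_{k\in\mathbb Z}\zeta^{k^2}z^k$. There is $q(z)=\sum_{k\ge0}q_kz^k$ with $|q_k|\le Ce^{-ck^2}$ and*
$$|q(z)|^2\,\Theta_\zeta(z)+|q(-z)|^2\,\Theta_\zeta(-z)=1\qquad(|z|=1).$$

*Proof.* Put
$$\beta_k=\sum_{l\ge|k|}(-1)^l\zeta^{2l(l+1)},\qquad \Lambda(z)=\sum_{k\in\mathbb Z}\zeta^{-k^2}\beta_kz^k .$$
The $k$-th coefficient of $\Lambda$ is at most $\zeta^{k^2+2|k|}$ in modulus, and $\beta_0\ge1-\zeta^4$. The other coefficients have total modulus less than $1/2$. So $\Lambda$ is positive on the unit circle, and it is holomorphic for $z\ne0$ with $|\Lambda(z)|\le Ce^{C\log^2|z|}$.

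The coefficient of $z^{2n}$ in $\Lambda\Theta_\zeta$ is $\zeta^{4n^2}\sum_k\beta_kw^k$, where $w=\zeta^{-4n}$. Exchanging the sums in $k$ and $l$ gives
$$(1-w)\sum_k\beta_kw^k=\sum_{l\ge0}(-1)^l\zeta^{2l(l+1)}(w^{-l}-w^{l+1})=\sum_{l\in\mathbb Z}(-1)^l\zeta^{2l(l+1+2n)}.$$
The last sum changes sign under $l\mapsto-l-1-2n$, so it vanishes. Hence the coefficient is zero for $n\ne0$, and $\Lambda\Theta_\zeta(z)+\Lambda\Theta_\zeta(-z)$ is constant. The constant is positive, because $\Theta_\zeta>0$ on the circle by Poisson summation. Rescale $\Lambda$ to make it 1.

Near the circle write $\log\Lambda=\sum\lambda_kz^k$, with $\lambda_k=\lambda_{-k}$ real. The function $q=\exp(\lambda_0/2+\sum_{k\ge1}\lambda_kz^k)$ is holomorphic and zero-free near the closed unit disc, and $|q|^2=\Lambda$ on the circle. The identity $q(z)=\Lambda(z)/q(1/z)$ extends $q$ to an entire function, bounded by $Ce^{C\log^2|z|}$ for $|z|\ge1$. Cauchy's estimate on $|z|=e^{k/(2C)}$ gives the decay of $q_k$. □

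**Lemma 3.2.** *There is a Schwartz function $\psi$ with $|\psi(t)|+|\hat\psi(t)|\le Ce^{-ct^2}$ such that $\{e^{i\pi mt/2}\psi(t-n/2)\}_{m,n\in\mathbb Z}$ is a tight frame of $L^2(\mathbb R)$.*

*Proof.* Let $\gamma(t)=e^{-t^2/2}$, $Z_1v(t)=e^{2\pi it}v(t)$ and $Z_2v(t)=v(t-2)$. By Poisson summation, the frame operator of the coarser system $\{e^{i\pi mt}\gamma(t-n)\}$ is
$$v\mapsto2\sum_{n,k}\gamma(t-n)\gamma(t-n-2k)\,v(t-2k)=2\sqrt\pi\;\Theta_{\zeta_1}(Z_1)\,\Theta_{\zeta_2}(Z_2)\,v,$$
where $\zeta_1=e^{-\pi^2}$ and $\zeta_2=e^{-1}$. Take the corresponding functions $q^{(1)},q^{(2)}$ from Lemma 3.1 and set
$$\psi=(2\sqrt\pi)^{-1/2}\,q^{(1)}(Z_1)\,q^{(2)}(Z_2)\,\gamma .$$
This is a sum of time-frequency shifts of $\gamma$ whose coefficients have Gaussian decay. It is therefore a Schwartz function with the stated bounds.

The unitary operators $Z_1,Z_2$ commute with each other, with integer translations, and with multiplication by $e^{i\pi t}$. So $\{e^{i\pi mt}\psi(t-n)\}$ has frame operator $p_1(Z_1)p_2(Z_2)$, where $p_i=|q^{(i)}|^2\Theta_{\zeta_i}$. Conjugation by the translation by $1/2$ changes the sign of $Z_1$ only. Conjugation by $e^{i\pi t/2}$ changes the sign of $Z_2$ only. The system in the statement, a union of four cosets, thus has frame operator
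$$\big(p_1(Z_1)+p_1(-Z_1)\big)\big(p_2(Z_2)+p_2(-Z_2)\big)=I.\qquad\square$$

### 3.2 Multiscale Extension

**Proposition 3.3.** *In every dimension there is a tight frame of real-valued Gaussian wave atoms.*

*Proof.* Let $\Psi=\psi\otimes\dots\otimes\psi$ and $a=2^j$. For each $j$, the functions defined by
$$\hat\Psi^j_{\mathbf m,\mathbf n}(\omega)=a^{-d/2}\,\hat\Psi(\omega/a-\pi\mathbf m/2)\,e^{-i\omega\cdot\mathbf n/(2a)},\qquad\mathbf m,\mathbf n\in\mathbb Z^d,$$
form a tight frame. Put $\ell_j=4\pi a^2$. For $\mathbf p\in\mathbb Z^d$ we have $\Psi^j_{\mathbf m+8a\mathbf p,\mathbf n}=e^{i\ell_j\mathbf p\cdot x}\Psi^j_{\mathbf m,\mathbf n}$.

*Frequency windows.* Consider the cubes $I_{j,\nu}=\ell_j(\nu/2+[-\frac12,\frac12)^d)$, with $\nu\in\mathbb Z^d$, $|\nu|_\infty\le8$, and also $|\nu|_\infty\ge2$ when $j\ge1$. The concentric cubes of half the side cover $\mathbb R^d$. For $j\ge1$, the cube $I_{j,\nu}$ lies in $\{\ell_j/2\le|\omega|_\infty\le9\ell_j/2\}$. We may therefore choose smooth $\chi_{j,\nu}\ge0$, supported in the concentric cubes of side $3\ell_j/4$, with
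$$\sum_{j,\nu}\chi_{j,\nu}^2=1,\qquad|\nabla^k\chi_{j,\nu}|\le C_k4^{-jk}.$$

For $\mu=(j,\nu,\mathbf m,\mathbf n)$ put $x_\mu=\mathbf n/(2a)$ and $\omega_\mu=\pi a\mathbf m/2$. Retain the indices with $\omega_\mu\in I_{j,\nu}$, so that $\mathbf m$ runs over a complete set of residues modulo $8a$. Conditions 1 and 2 of Definition 2.1 hold. Adapting the wrapping technique of [1, 8], define
$$\varphi_\mu=\chi_{j,\nu}(D)\sum_{\mathbf p\in\mathbb Z^d}\Psi^j_{\mathbf m+8a\mathbf p,\mathbf n}.$$

*Tightness.* Let $\hat f\in C_c^\infty$, fix $(j,\nu)$, and put $v=\chi_{j,\nu}(D)f$. Expanding the square gives the absolutely convergent sums
$$\sum_{\mathbf m,\mathbf n}|\langle f,\varphi_\mu\rangle|^2=\sum_{\mathbf p}\ \sum_{\mathbf m,\mathbf n\in\mathbb Z^d}\langle v,\Psi^j_{\mathbf m,\mathbf n}\rangle\,\overline{\langle e^{-i\ell_j\mathbf p\cdot x}v,\Psi^j_{\mathbf m,\mathbf n}\rangle}=\sum_{\mathbf p}\langle v,e^{-i\ell_j\mathbf p\cdot x}v\rangle .$$
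Since $\hat v$ is supported in $I_{j,\nu}$, only $\mathbf p=0$ contributes, and the result is $\|v\|^2$. Summing over $(j,\nu)$ gives $\|f\|^2$. The identity extends to $L^2$ by density.

*Localization.* Consider first the terms $\mathbf p\ne0$. On the support of $\chi_{j,\nu}$, the argument of $\hat\Psi$ has size at least $\pi a|\mathbf p|_\infty/2$. Remove the factor $a^{-d/2}e^{-i\omega\cdot x_\mu}$ and use the variable $(\omega-\omega_\mu)/a$. These terms then add up to a function supported in a ball of radius $Ca$ about the origin, and this function and each of its derivatives are $O(a^{-P})$ for all $P$. Their contribution obeys both bounds in (5), with the second term of (6).

The term $\mathbf p=0$ obeys the frequency bound because $\chi_{j,\nu}\le1$. In space, with $y=a(x-x_\mu)$, it is at most $a^{d/2}$ times
$$C_P\int a^d(1+a|y'|)^{-P-d}\,e^{-c|y-y'|^2}dy'\qquad\text{for every }P>0.$$
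This is bounded for $|y|\le1$. For $|y|>1$, split the convolution at $|y'|=|y|/2$ and use $P=1$ on the inner part. The result is at most $Ce^{-c|y|^2/4}+C_P(a|y|)^{-P}$, which is of the form (6).

Finally, $\{\overline{\varphi_\mu}\}$ is also a tight frame. By the parallelogram law, so is $\{\operatorname{Re}\varphi_\mu\}\cup\{\operatorname{Im}\varphi_\mu\}$, and it obeys the same estimates. □

This completes the proof of Theorem 1.1.

## 4 Optimality

In any tight frame, $\|\varphi_\mu\|\le1$ and
$$\sum_{\mu\notin S}|\langle f,\varphi_\mu\rangle|^2=\langle f-f_S,f\rangle\le\|f-f_S\|\,\|f\|.\tag{12}$$
Fix $h_0\in C_c^\infty((0,1)^d)$ with $0\le h_0\le1$ and $h_0=1$ on $[\frac14,\frac34]^d$.

To prove Theorem 1.2, suppose that $M>0$ and that every $f\in\mathcal O_N^{s,r}$ is represented to accuracy $\epsilon\le\epsilon_0$ by at most $M$ coefficients. It suffices to show that $M$ is at least a constant multiple of each term of (3).

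### 4.1 The Cost of Roughness

We use a hypercube argument, in the tradition of Kashin [15] and Donoho [10].

**Lemma 4.1.** *Let $e_1,\dots,e_n$ be orthogonal, with equal nonzero norms. For any tight frame there are signs such that $f=\sum\pm e_k$ has the following property: $\|f-f_S\|\le\|f\|/2$ implies $\#S\ge n/12$.*

*Proof.* Normalize so that $\|f\|=1$, and let $t_\mu=\sum_k|\langle e_k,\varphi_\mu\rangle|^2$. Then $t_\mu\le1/n$ and $\sum t_\mu=1$. For independent random signs, the expectation of $\sum_\mu|\langle f,\varphi_\mu\rangle|^4$ is at most $3\sum t_\mu^2\le3/n$. Fix signs achieving this bound. By (12) and Cauchy–Schwarz,
$$\tfrac12\le\sum_{\mu\in S}|\langle f,\varphi_\mu\rangle|^2\le(3\,\#S/n)^{1/2}.\qquad\square$$

*Rough amplitudes.* Take $g=1/N$ and $h=ck^{-r}\sum_\nu\pm h_0(kx-\nu)$, with $\nu\in\{0,\dots,k-1\}^d$. The sum over $\nu$ has $H^r$ norm at most $Ck^r$, by interpolation between integer orders. So $f\in\mathcal O_N^{s,r}$ for small $c$, and $\|f\|=c'k^{-r}$. Let $k$ be the largest integer with $\|f\|\ge2\epsilon$. Lemma 4.1 gives $M\ge c\,\epsilon^{-d/r}$.

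*Rough phases.* Let $k$ be a multiple of 4. Take $h=ch_0$ and $g=ck^{-s}\sum_\nu\pm h_0(kx-\nu)$, summing over the $(k/2)^d$ grid cubes in $[\frac14,\frac34]^d$. For small $c$, the pattern
$$f=c\sum_\nu\pm\sin\big(t\,h_0(kx-\nu)\big),\qquad t=cNk^{-s},$$
is in $\mathcal O_N^{s,r}$, and $\|f\|\ge c't$ provided $t\le1$. Let $k$ be the largest multiple of 4 with $c't\ge2\epsilon$. If $\epsilon_0$ is small, such a $k$ exists and $t\le2^{s+1}\epsilon/c'\le1$. Lemma 4.1 gives $M\ge c\,(N/\epsilon)^{d/s}$.

### 4.2 The Cost of Accuracy

The logarithm comes from Nazarov's uncertainty principle [17]; see also [13]. Let $\mathcal F$ be the unitary Fourier transform on $\mathbb R$. The principle states that there is an absolute constant $C$ such that, for all $v\in L^2(\mathbb R)$ and all sets $E,E'\subset\mathbb R$ of finite measure,
$$\|v\|^2\le Ce^{C|E||E'|}\Big(\int_{\mathbb R\setminus E}|v|^2+\int_{\mathbb R\setminus E'}|\mathcal Fv|^2\Big).\tag{13}$$
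We apply it one variable at a time. For $\sigma\in\{0,1\}^d$, let $\mathcal F_\sigma$ be the unitary Fourier transform in the variables $x_l$ with $\sigma_l=1$.

**Lemma 4.2.** *If $E\subset\mathbb R^d$, $|E|\le R^d$ and $v\in L^2(\mathbb R^d)$, then*
$$\|v\|^2\le Ce^{CR^2}\sum_\sigma\int_{\mathbb R^d\setminus E}|\mathcal F_\sigma v|^2,$$
*with $C$ depending only on $d$.*

*Proof.* For $d=1$ this is (13). For $d>1$, let $E_t$ be the slice of $E$ at $x_d=t$, and let $Y=\{t:|E_t|>R^{d-1}\}$. Then $|Y|\le R$. Let $v'$ be the Fourier transform of $v$ in the last variable. Applying (13) in that variable gives
$$\|v\|^2\le Ce^{CR^2}\int_{t\notin Y}\big(\|v(\cdot,t)\|^2+\|v'(\cdot,t)\|^2\big)\,dt .$$
For $t\notin Y$, apply the induction hypothesis to both slices, with the set $E_t$. □

*Proof of Theorem 1.2.* It remains to show that $M\ge c(NL)^{d/2}$, where $L=\log(1/\epsilon)$. If $\epsilon<N^{-s}$, then
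$$(N/\epsilon)^{1/s}\ge\epsilon^{-1/s}\ge N^{1/2}\epsilon^{-1/(2s)}\ge c\sqrt{NL},$$
and Section 4.1 suffices. So assume $\epsilon\ge N^{-s}$. In particular $N$ is large.

*Step 1: a family of chirps.* Let $\lambda=c_1N\ge1$, with $c_1$ a small constant. Put
$$\phi_\sigma(x)=\tfrac12\sum_l\sigma_lx_l^2,\qquad e_{\sigma,\xi}(x)=e^{i\xi\cdot x+i\lambda\phi_\sigma(x)},\qquad T=h_0(x)\,h_0(D/\lambda).$$
Let $\check h_0$ be the inverse Fourier transform of $h_0$. Writing the multiplier as a convolution gives
$$Te_{\sigma,\xi}=e_{\sigma,\xi}\;h_0(x)\,\chi_\sigma\big(\xi/\lambda+\nabla\phi_\sigma(x)\big),\qquad\chi_\sigma(\eta)=\int\check h_0(y)\,e^{-iy\cdot\eta}\,e^{i\phi_\sigma(y)/\lambda}dy.$$
The functions $\chi_\sigma$ are bounded in the Schwartz class, uniformly in $\lambda\ge1$.

Suppose $|\xi|_\infty\le2\lambda$. On the unit cube the phase of $e_{\sigma,\xi}$ equals $Ng$ for some $g$ with $\|g\|_{C^s}\le1/2$, provided $c_1$ is small. Also $\cos(Ng)=\sin(N(g+\pi/(2N)))$. Splitting the amplitude into real and imaginary parts, we see that $Te_{\sigma,\xi}$ is a combination, with bounded coefficients, of four elements of $\mathcal O_N^{s,r}$. By (12) there is a set $S(\sigma,\xi)$ of at most $4M$ indices with
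$$\sum_{\mu\notin S(\sigma,\xi)}|\langle\varphi_\mu,Te_{\sigma,\xi}\rangle|^2\le C\epsilon.\tag{14}$$
Choosing the first such set in an enumeration of the finite index sets makes $S(\sigma,\xi)$ measurable in $\xi$.

Larger $\xi$ are negligible. Indeed, expand $e^{i\phi_\sigma(y)/\lambda}$ to order $k$ in $1/\lambda$. The polynomial terms contribute derivatives of $h_0$ to $\chi_\sigma$, and these vanish outside the unit cube. The remainder is $O(\lambda^{-k})$ in the Schwartz class. For $|\xi|_\infty>2\lambda$ and $x\in[0,1]^d$, the argument of $\chi_\sigma$ has sup norm at least $|\xi|_\infty/(2\lambda)>1$. Taking $2k\ge s$, we get
$$\int_{|\xi|_\infty>2\lambda}\|Te_{\sigma,\xi}\|^2d\xi\le C\lambda^{d-2k}\le C\epsilon\lambda^d.\tag{15}$$

*Step 2: selection of one frame element.* Let $v_\mu=T^*\varphi_\mu$. This is a Schwartz function with $\|v_\mu\|\le1$. By tightness,
$$\sum_\mu\|v_\mu\|^2=\|T\|_{\mathrm{HS}}^2=(2\pi)^{-d}\|h_0\|^4\lambda^d.$$
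The function $F_{\mu,\sigma}(\xi)=\langle\varphi_\mu,Te_{\sigma,\xi}\rangle$ is the Fourier transform of $v_\mu e^{-i\lambda\phi_\sigma}$. Define
$$E_\mu=\{\xi:\ |\xi|_\infty\le2\lambda,\ \mu\in S(\sigma,\xi)\text{ for some }\sigma\},\qquad D_\mu=\sum_\sigma\int_{\mathbb R^d\setminus E_\mu}|F_{\mu,\sigma}|^2 .$$
Fubini's theorem gives $\sum_\mu|E_\mu|\le CM\lambda^d$, while (14) and (15) give $\sum_\mu D_\mu\le C\epsilon\lambda^d$. Hence
$$\sum_\mu\big(|E_\mu|/M+D_\mu/\epsilon\big)\le C\sum_\mu\|v_\mu\|^2 .$$
There is therefore an index $\mu$ with $v_\mu\ne0$ and
$$|E_\mu|\le CM,\qquad D_\mu\le C\epsilon\|v_\mu\|^2.\tag{16}$$

*Step 3: uncertainty.* In one variable, the Fourier transform of $v\,e^{-i\lambda x^2/2}$ is
$$(2\pi i\lambda)^{-1/2}\int e^{i(\xi-\eta)^2/(2\lambda)}\,\hat v(\eta)\,d\eta .$$
Expanding the square shows that $w(y)=\lambda^{d/4}e^{i|y|^2/2}\hat v_\mu(\sqrt\lambda\,y)$ satisfies
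$$|\mathcal F_\sigma w(y)|=\lambda^{d/4}\,|F_{\mu,\sigma}(\sqrt\lambda\,y)|\qquad\text{for every }\sigma .$$
Also $\|w\|^2=(2\pi)^d\|v_\mu\|^2$. Apply Lemma 4.2 to $w$ and the set $\lambda^{-1/2}E_\mu$. By (16),
$$1\le C\epsilon\,\exp\big(CM^{2/d}/\lambda\big).$$
For small $\epsilon_0$ this gives $M\ge c(\lambda L)^{d/2}$, as required. □

### 4.3 The Cost of Critical Points

*Proof of Proposition 1.3.* Let $G$ be real, smooth, $\mathbb Z^d$-periodic, and equal to $|y|^2/2$ on $[\frac14,\frac34]^d$. Let $\beta\ge0$ be smooth, periodic, nonzero, and supported in the interior of that cube modulo $\mathbb Z^d$. For a small constant $c_1$ put
$$\lambda=(c_1N)^{1/(s+1)},\qquad g(x)=c_1\lambda^{-s}G(\lambda x),\qquad h=c_1h_0 .$$
Then $f=\sin(\lambda G(\lambda x))\,h$ belongs to $\mathcal O_N^{s,r}$. We test it against
$$v(x)=h_0(x)\,\beta(\lambda x)\,e^{i\lambda G(\lambda x)}.$$
The mean of $\beta\sin^2(\lambda G)$ over a period tends to half the mean of $\beta$. Hence $|\operatorname{Im}\langle f,v\rangle|\ge c$ for large $N$, while $\|v\|\le C$. If $\|f-f_S\|\le\epsilon_0$ with $\epsilon_0$ small, then
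$$c/2\le|\langle f_S,v\rangle|\le(\#S)^{1/2}\,\sup_\mu|\langle v,\varphi_\mu\rangle| .$$
It is enough to show that the supremum is $O(\lambda^{-d})$.

Expand $\beta e^{i\lambda G}=\sum_{\mathbf m}v_{\mathbf m}e^{2\pi i\mathbf m\cdot y}$. The phase is quadratic on the support of $\beta$, so $|v_{\mathbf m}|\le C\lambda^{-d/2}$. Integration by parts gives $|v_{\mathbf m}|\le C_P(\lambda+|\mathbf m|)^{-P}$ outside the range $\lambda/8\le2\pi|\mathbf m|_\infty\le\lambda$. With $a=2^j\ge1$, the bound (5) and the rapid decay of $\hat h_0$ imply
$$|\langle v,\varphi_\mu\rangle|\le C_P\,a^{-d/2}\sum_{\mathbf m,\pm}|v_{\mathbf m}|\,\big(1+|2\pi\lambda\mathbf m\mp\omega_\mu|/a\big)^{-P}.$$
Fix a large constant $C'$. If $\lambda/C'\le a\le C'\lambda$, the right side is $O(\lambda^{-d})$. Otherwise condition 1 gives $|2\pi\lambda\mathbf m\mp\omega_\mu|\ge c\max(a,\lambda)^2\ge ca\lambda$ for all $\mathbf m$ in the above range, and the right side decays faster than any power of $\lambda$. Therefore $\#S\ge c\lambda^{2d}$. □

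### 4.4 Related Work

The closest earlier result is Theorem 1.1 of [8]. Its proof uses $\ell_p$ estimates and the invariance of sparsity under smooth warpings. The same authors obtained bounds with factors $\epsilon^{-\kappa}$ for acoustic scattering kernels in [9], and asked there whether such factors could be replaced by logarithms. Estimate (4) answers the corresponding question for the factor multiplying $N$ in the model (1). We do not treat the singular kernels of [9].

Wave packets with the parabolic scaling go back to Córdoba and Fefferman [4]. Multiscale frames of Gaussian packets were developed by Qian and Ying [18] and by de Hoop, Gröchenig and Romero [7]. Chaumont-Frelet, Dolean and Ingremeau [2], and more recently Chaumont-Frelet, Ingremeau and Proust [3], approximate high-frequency Helmholtz solutions by Gaussian states near a set in phase-space. Their systems are tuned to a known frequency. Deep networks reach exponential accuracy on certain classes of oscillatory textures [11]. They are not frame expansions, so Theorem 1.2 does not apply to them.

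Several of our tools have classical sources. Exponentially weighted estimates for Gaussian transforms, as in Lemma 2.2, are standard in analytic microlocal analysis [16]. In Lemma 2.4, the cubes of side $|\nabla g|^{1/2}$ recall the decomposition of Fefferman and Phong [12], and counting by comparison with a Taylor polynomial follows Yomdin [19]. Windows built from lattices of Gaussians appear in the work of Daubechies, Jaffard and Journé [6], with exponential decay. Theta-function formulas for Gaussian frame operators and dual windows are found in the work of Janssen [14].

## 5 Discussion

The parabolic scaling was proposed in [8] as the best compromise within a two-parameter family of wave packets. For phases with at least three derivatives, Theorems 1.1 and 1.2 show that a suitable frame with this scaling is optimal among all tight frames, up to constants, at every frequency and every sufficiently small error at once. Keeping the largest coefficients requires no knowledge of $g$ or $h$.

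We have not tried to make the frame of Section 3 economical. Its redundancy is much larger than that of the transform in [8], and we make no claim about its numerical performance.

One range remains open. For $2\le s<3$, critical points cost wave atoms a power of $N$. We do not know whether some other fixed tight frame attains (3) in that range for all $N$.

## References

[1] E. J. Candès, L. Demanet, D. L. Donoho, L. Ying, Fast discrete curvelet transforms, *Multiscale Model. Simul.* **5** (2006), 861–899.

[2] T. Chaumont-Frelet, V. Dolean, M. Ingremeau, Efficient approximation of high-frequency Helmholtz solutions by Gaussian coherent states, arXiv:2208.04851.

[3] T. Chaumont-Frelet, M. Ingremeau, F. Proust, An efficient Galerkin method for high-frequency scattering problems using Wilson bases, arXiv:2607.19950.

[4] A. Córdoba, C. Fefferman, Wave packets and Fourier integral operators, *Comm. PDE* **3** (1978), 979–1005.

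[5] I. Daubechies, Orthonormal bases of compactly supported wavelets, *Comm. Pure Appl. Math.* **41** (1988), 909–996.

[6] I. Daubechies, S. Jaffard, J.-L. Journé, A simple Wilson orthonormal basis with exponential decay, *SIAM J. Math. Anal.* **22** (1991), 554–572.

[7] M. V. de Hoop, K. Gröchenig, J. L. Romero, Exact and approximate expansions with pure Gaussian wavepackets, arXiv:1307.3900.

[8] L. Demanet, L. Ying, Wave atoms and sparsity of oscillatory patterns, *Appl. Comput. Harmon. Anal.* **23** (2007), 368–387.

[9] L. Demanet, L. Ying, Scattering in flatland: efficient representations via wave atoms, *Found. Comput. Math.* **10** (2010), 569–613; arXiv:0805.4022.

[10] D. L. Donoho, Unconditional bases are optimal bases for data compression and for statistical estimation, *Appl. Comput. Harmon. Anal.* **1** (1993), 100–115.

[11] D. Elbrächter, D. Perekrestenko, P. Grohs, H. Bölcskei, Deep neural network approximation theory, arXiv:1901.02220.

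[12] C. Fefferman, D. H. Phong, On positivity of pseudo-differential operators, *Proc. Nat. Acad. Sci. USA* **75** (1978), 4673–4674.

[13] P. Jaming, Nazarov's uncertainty principles in higher dimension, *J. Approx. Theory* **149** (2007), 30–41.

[14] A. J. E. M. Janssen, Some Weyl–Heisenberg frame bound calculations, *Indag. Math.* **7** (1996), 165–183.

[15] B. S. Kashin, Approximation properties of complete orthonormal systems, *Trudy Mat. Inst. Steklov.* **172** (1985), 187–191.

[16] A. Martinez, *An Introduction to Semiclassical and Microlocal Analysis*, Springer, 2002.

[17] F. L. Nazarov, Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type, *Algebra i Analiz* **5** (1993), 3–66; *St. Petersburg Math. J.* **5** (1994), 663–717.

[18] J. Qian, L. Ying, Fast multiscale Gaussian wavepacket transforms and multiscale Gaussian beams for the wave equation, *Multiscale Model. Simul.* **8** (2010), 1803–1837.

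[19] Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, *Math. Ann.* **264** (1983), 495–515.
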